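# SHORT PROOFS OF RISK BOUNDS FOR ANISOTROPIC WAVELET THRESHOLDING AND FOR THE ESTIMATION OF EVOLUTIONARY SPECTRA

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Neumann and von Sachs that thresholding in a tensor product wavelet basis attains the minimax rate over anisotropic Sobolev classes. The classes, thresholds and rates are exactly theirs.

We then derive their risk bound for the spectrum of a locally stationary series from a single moment inequality, without variance asymptotics, large deviation theory or comparison with a Gaussian model. The published form of this second result needs a correction, as we show by a counterexample: on finitely many frequency levels the thresholds must not be extremely small. No correction is needed for Gaussian series.

*Key words and phrases.* Anisotropic Sobolev classes, tensor product wavelets, thresholding, minimax rate, pre-periodogram, cumulants.

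**1. Introduction.** The spectrum of a nonstationary signal depends on both time and frequency, and it need not be equally smooth in the two. This led Neumann and von Sachs (1997), cited below as NS, to wavelet bases with one scale parameter for each coordinate. Their principal result concerns Gaussian white noise: thresholding in such a basis is rate optimal over anisotropic Sobolev balls, while thresholding in the one-scale basis is not. They then obtained the same rate, up to a logarithm, for the spectrum of a locally stationary process in the sense of Dahlhaus (1997).

The white-noise theory was taken further by Neumann (2000) and by Autin, Claeskens and Freyermuth (2014, 2015). For the spectral result we know of no other proof under comparable assumptions. The closest work is that of Dahlhaus and Polonik (2006, 2009). Their exponential inequalities require Gaussian or linear processes, and in the linear case the tail bound $\exp(-c\sqrt x)$ is too weak for the thresholds considered here.

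For the spectral result, NS estimate the bias of each empirical coefficient and compute its asymptotic variance. They then combine a cumulant lemma of Neumann (1996) with the large deviation lemma of Rudzkis, Saulis and Statulevicius (1978), transfer the risk to a Gaussian model and apply a bound of Donoho and Johnstone (1994).

We use none of these results. The target rate is slower than $1/T$ by a power of the sample size $T$, so a small power of $T$ may be lost in every tail bound. Markov's inequality for one moment of order $\log T$ therefore suffices, and at that order combinatorial factors can be estimated very crudely. Bessel's inequality handles the bias of all coefficients at once, and only the order of the variance is needed. In white noise the gain is more modest. We keep the Taylor estimate and the hypercube of NS, but order the coefficients by a single index, which reduces the risk calculation to one series.

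Several of our tools are familiar. Pointwise bounds like Lemma 2.2 occur in Delyon and Juditsky (1996) and Donoho, Johnstone, Kerkyacharian and Picard (1996). The single index is the usual anisotropic scale [see, e.g., Schäfer, Ullrich and Vedel (2019)]. Spanning trees are a standard way to bound cumulants [see Féray (2018)], and our bound (4.6) is a cruder relative of Neumann's lemma. For the passage from cumulants to moments, compare Eichelsbacher and Knichel (2019). The calculation behind Lemma 3.1 adapts the proof of Theorem 3.1 in NS, and a related bias bound is in Dahlhaus and Polonik (2009). The reciprocal symbol in the proof of Lemma 3.3 comes from the Whittle approximation [cf. Dahlhaus (1996)].

Section 2 treats white noise, and Section 3 treats spectra, including the correction. All proofs are collected in Section 4.

**2. Minimax thresholding in anisotropic classes.** We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the bases and on fixed parameters, and $a\asymp b$ if also $b\lesssim a$. The letter $G$ denotes a standard normal variable.

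2.1. *Function classes, bases and two deterministic lemmas.* Fix integers $m_i\ge1$ and numbers $p_i\ge1$ with $m_ip_i>1$, $i=1,2$. Let $\mathscr F$ consist of the $f\in L_2([0,1]^2)$ with
$$\sum_{i=1}^2\big(\|f\|_{p_i}+\|\partial_i^{m_i}f\|_{p_i}\big)\le C_0 .$$
With $\tilde p_i=\min\{p_i,2\}$, put
$$\alpha=\frac1{m_1}+\frac1{m_2},\qquad \vartheta=\frac2{2+\alpha},\qquad \gamma=\frac1\alpha\Big(2-\sum_{i=1}^2\frac{2/\tilde p_i-1}{m_i}\Big).$$
Then $\vartheta<1$ and $\gamma>0$ are the exponents $\vartheta(m_1,m_2)$ and $\gamma(m_1,m_2,p_1,p_2)$ of NS.

In each coordinate we take an orthonormal wavelet basis $\{\psi_{jk}\}_{j\ge l-1}$, where $\psi_{l-1,k}=\phi_{lk}$. We use the following properties of the bases of Meyer (1991) and Cohen, Daubechies and Vial (1993).

ASSUMPTION 1. The generators $\phi,\psi$ are real, compactly supported and in $C^m$, with $m\ge\max\{m_1,m_2\}$ and $\int\phi=1$. Level $j$ contains $\asymp2^j$ functions, all but boundedly many of which are dilates and translates of a generator. They are supported in intervals of length $\asymp2^{-j}$ with bounded overlap, and $\|\psi_{jk}^{(\nu)}\|_\infty\lesssim2^{j(\nu+1/2)}$ for $\nu\le m$. For $j\ge l$ they are orthogonal to polynomials of degree less than $m$.

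For $I=(j_1,j_2,k_1,k_2)$ let
$$\mu_I=\psi_{j_1k_1}\otimes\psi_{j_2k_2},\qquad\theta_I=\langle f,\mu_I\rangle,\qquad r(I)=\max\{m_1j_1,m_2j_2\}.$$
Set $p=\min\{p_1,p_2,3/2\}$ and $\kappa=p-\alpha(1-p/2)$. We have $\kappa>0$, because $\alpha\le2$ and because $\alpha=2$ forces $p>1$.

LEMMA 2.1. *Under Assumption 1, uniformly in $f\in\mathscr F$ and $\lambda\ge0$:*

(i) $\#\{I:r(I)=r\}\lesssim2^{\alpha r}$ *and* $\sum_{r(I)=r}\min\{\theta_I^2,\lambda^2\}\lesssim\lambda^{2-p}2^{-\kappa r}$;

(ii) $\sum_I\min\{\theta_I^2,\lambda^2\}\lesssim\lambda^{2\vartheta}$;

(iii) $\sum_{j_1+j_2>J}\theta_I^2\lesssim2^{-\gamma J}$.

Let $\tau(y,\lambda)$ be either the hard rule $y\mathbf 1(|y|\ge\lambda)$ or the soft rule $\operatorname{sgn}(y)(|y|-\lambda)_+$. The next inequality separates signal, bias and noise.

LEMMA 2.2. *For $0<\rho<1$, $\lambda\ge0$ and real $\theta,b,z$,*
$$\big(\tau(\theta+b+z,\lambda)-\theta\big)^2\le C_\rho\big[\min\{\theta^2,\lambda^2\}+b^2+z^2\mathbf 1(|z|\ge\rho\lambda)\big].$$

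2.2. *Rates in Gaussian white noise.* Observing $f$ in white noise of level $\varepsilon\to0$ amounts to observing $\tilde\theta_I=\theta_I+\varepsilon G_I$, with independent standard normal $G_I$. Define $r_\varepsilon$ by $2^{-(1+\alpha/2)r_\varepsilon}=\varepsilon$, so that
$$\varepsilon^22^{\alpha r_\varepsilon}=\varepsilon^{2-p}2^{-\kappa r_\varepsilon}=\varepsilon^{2\vartheta}.\tag{2.1}$$
The critical levels of NS are $j_i^*=r_\varepsilon/m_i$, and their thresholds become
$$\lambda_I=\varepsilon K\sqrt{\frac{(r(I)-r_\varepsilon)_+}{m_1m_2}},\qquad K>\sqrt{2(m_1+m_2)\log2}.\tag{2.2}$$
The following statement comprises their Theorems 2.1 and 2.2.

THEOREM 2.1. *Let Assumption 1 hold and let $\hat f_\varepsilon=\sum_I\tau(\tilde\theta_I,\lambda_I)\mu_I$ with the thresholds (2.2). Then, with the infimum taken over all estimators,*
$$\varepsilon^{2\vartheta}\lesssim\inf_{\hat f}\sup_{f\in\mathscr F}\mathbb E\|\hat f-f\|^2\le\sup_{f\in\mathscr F}\mathbb E\|\hat f_\varepsilon-f\|^2\lesssim\varepsilon^{2\vartheta}.$$

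Their Theorems 2.3 and 2.4 take only a few more lines. The one-scale basis consists of the products $\phi_{lk_1}\otimes\phi_{lk_2}$ and, for $j\ge l$, the products $\psi_{jk_1}\otimes\phi_{jk_2}$, $\phi_{jk_1}\otimes\psi_{jk_2}$ and $\psi_{jk_1}\otimes\psi_{jk_2}$.

THEOREM 2.2. *Let Assumption 1 hold.*

(i) *Suppose that $2^{-\gamma J}\le\varepsilon^{2\vartheta}$ and that $2^J$ is bounded by a power of $1/\varepsilon$. Threshold the $N$ coefficients with $j_1+j_2\le J$ at $\varepsilon\sqrt{2\log N}$ and discard the rest. The maximal risk over $\mathscr F$ is $O((\varepsilon^2\log(1/\varepsilon))^\vartheta)$.*

(ii) *Suppose that $m_1\le m_2$. For each small $\varepsilon$ there is an $f\in\mathscr F$ at which thresholding in the one-scale basis has risk $\gtrsim\varepsilon^{2m_1/(m_1+1)}$, whatever the thresholds.*

**3. Threshold estimation of evolutionary spectra.** The same two lemmas apply to time series, once the bias and one moment of the empirical coefficients are under control.

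3.1. *The model and the estimator.* We observe real, centered variables
$$X_t=X_{t,T}=\int_{-\pi}^{\pi}A^o_{t,T}(\omega)e^{i\omega t}\,d\xi(\omega),\qquad1\le t\le T,$$
where $\xi$ has orthonormal increments and $\sup_{t,\omega}|A^o_{t,T}(\omega)-A(t/T,\omega)|\lesssim1/T$. The function $A$ is $2\pi$-periodic in $\omega$. The evolutionary spectrum is $f=|A|^2$ on $[0,1]\times[-\pi,\pi]$.

ASSUMPTION 2. $|A|$ is bounded above and away from zero. The variations of $A(u,\cdot)$ and $A(\cdot,\omega)$ are uniformly bounded. The sums of the absolute mixed differences of $A$ over rectangular grids are also uniformly bounded.

ASSUMPTION 3. There are $C_1,C_2\ge1$ such that, for all $k\ge2$ and all $T$,
$$\max_{t_1}\sum_{t_2,\dots,t_k}|\operatorname{cum}(X_{t_1},\dots,X_{t_k})|\le K_k:=C_1^k(k!)^{C_2}.$$

ASSUMPTION 4. $f$ lies in a ball $\mathscr F$ on $[0,1]\times[-\pi,\pi]$, derivatives in $\omega$ being taken on the circle.

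REMARK 3.1. NS ensure Assumption 4 by placing $A$ in such a ball. The implication follows on each coordinate line from Leibniz's rule, Hölder's inequality and the inequality
$$\|g^{(\nu)}\|_{nq/\nu}\lesssim\|g\|_\infty^{1-\nu/n}\|g^{(n)}\|_q^{\nu/n}+\|g\|_\infty,\qquad 0<\nu<n,\quad q\ge1,$$
on a bounded interval [Nirenberg (1959)]. We do not need their summability conditions on Fourier coefficients.

In frequency we use the periodized basis $\{\tilde\psi_{jk}\}$ of Daubechies (1992), Section 9.3, with generators as in Assumption 1. Thus now $\mu_I=\psi_{j_1k_1}\otimes\tilde\psi_{j_2k_2}$. Lemma 2.1 remains valid, since integrating a periodic function against a periodized wavelet is the same as integrating it against the wavelet on the line.

Give a pair $(a,b)\in\{1,\dots,T\}^2$ the *midpoint* $t=\lceil(a+b)/2\rceil$ and the *lag* $s=b-a$. These determine the pair. The pre-periodogram of NS and its coefficients are
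$$P_T(u,\omega)=\frac1{2\pi}\sum_{(a,b):\,t=\lceil uT\rceil}X_aX_be^{-i\omega s},\qquad\tilde\theta_I=\langle P_T,\mu_I\rangle .$$
Fix $0<\delta<1$ and let $\mathscr I_T=\{I:2^{j_1+j_2}\le T^{1-\delta}\}$. The estimator is
$$\hat f=\sum_{I\in\mathscr I_T}\tau(\tilde\theta_I,\lambda_I)\mu_I,$$
with $\lambda_I=0$ for $j_1=j_2=l-1$. The other indices of $\mathscr I_T$ form a set $\mathscr I_T^0$ of cardinality $N\asymp T^{1-\delta}\log T$.

3.2. *Empirical coefficients and the risk bound.* Write $z_I=\tilde\theta_I-\mathbb E\tilde\theta_I$ and $\sigma_I^2=\mathbb Ez_I^2$. The next three lemmas hold under Assumptions 1–3.

LEMMA 3.1. $\sum_I(\mathbb E\tilde\theta_I-\theta_I)^2\lesssim T^{-1}\log T$.

LEMMA 3.2. *For $n=2\lceil\log N\rceil$, uniformly in $I\in\mathscr I_T$,*
$$\|z_I\|_n\le\sigma_I\|G\|_n+o(T^{-1/2-\delta/7}).$$

LEMMA 3.3. *On $\mathscr I_T$ we have $\sigma_I^2\lesssim1/T$. There is a constant $j_0$ such that, for large $T$ and $I\in\mathscr I_T$ with $j_2\ge j_0$, either $\sigma_I=0$ or $\sigma_I^2\gtrsim1/T$.*

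*One may take $j_0=l-1$ if the series is Gaussian, or if the innovations $e_t=(2\pi)^{-1/2}\int e^{i\omega t}d\xi(\omega)$ are i.i.d. with $0<\operatorname{var}(e_0^2)<\infty$.*

These lemmas yield the following version of Theorems 3.2 and 3.3 of NS.

THEOREM 3.1. *Let Assumptions 1–4 hold and let $(1-\delta)\gamma\ge\vartheta$. Let the thresholds be nonrandom, with $0\le\lambda_I\le\bar\lambda:=C\sqrt{\log(T)/T}$. Suppose that, for some $g_T\to1$, all but $O(T^{1-\vartheta})$ indices in $\mathscr I_T^0$ satisfy*
$$\lambda_I\ge g_T\,\sigma_I\sqrt{2\log N}\tag{3.1}$$
*and*
$$\lambda_I\ge T^{-1/2-\delta/7}\quad\text{if }j_2<j_0.\tag{3.2}$$
*Then*
$$\mathbb E\|\hat f-f\|^2=O\big((\log(T)/T)^\vartheta\big).$$
*The same bound holds with random thresholds $\hat\lambda_I\ge0$ in place of the $\lambda_I$, provided that*
$$\sum_{I\in\mathscr I_T^0}\mathbb E\,(\tilde\theta_I^2+1)\mathbf 1\big(\hat\lambda_I\notin[\lambda_I,\bar\lambda]\big)=O(T^{-\vartheta}).$$

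REMARK 3.2. NS state the bound $\lambda_I\le\bar\lambda$ only outside the exceptional set, but their (4.20) uses it for all indices. The one real difference is (3.2). This condition is void when $j_0=l-1$. Otherwise it imposes, on finitely many frequency levels, a floor of smaller order than $T^{-1/2}$.

At the end of the proof of their Proposition 3.2, NS treat the indices with $2^{j_2}\le T^\rho$ as if there were $O(T^\rho)$ of them. Since $j_1$ also varies, their number is at least of order $T^{1-\delta}$. The next proposition shows that this gap cannot be closed under the published hypotheses.

We take $l=0$, which NS do not exclude, so that the frequency basis contains the constant function. For $m=1$, an interval basis in time can be continued down to $l=0$ by choosing in its coarsest space an orthonormal basis that begins with the constant. We make no claim that (3.2) is necessary for every basis.

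PROPOSITION 3.1. *Let $l=0$, $m_i=1$, $p_i=2$ and $\delta=1/10$, so that $\vartheta=1/2$ and $\gamma=1$. There is a bounded, strictly stationary white noise satisfying all the assumptions of NS for which the thresholds $\lambda_I=\sigma_I\sqrt{2\log N}$ give*
$$\mathbb E\|\hat f-f\|^2\gtrsim T^{-2/5}/\log T$$
*along a sequence $T\to\infty$.*

**4. Proofs.**

PROOF OF LEMMA 2.1. Let $Q_I$ be the rectangle supporting $\mu_I$, and put $h_i=|f|+|\partial_i^{m_i}f|$. Subtracting a Taylor polynomial in the $i$th variable gives
$$|\theta_I|\lesssim2^{-m_ij_i+(j_1+j_2)/2}\int_{Q_I}h_i .$$
For $j_i=l-1$ this holds without any subtraction. By Hölder's inequality and bounded overlap,
$$\sum_{k_1,k_2}|\theta_I|^q\lesssim2^{-qm_ij_i+(j_1+j_2)(1-q/2)},\qquad1\le q\le\tilde p_i.\tag{4.1}$$

(i) If $r(I)=r$, then $j_1\le r/m_1$ and $j_2\le r/m_2$, which gives the count. Use (4.1) with $q=p$ and an $i$ for which $m_ij_i=r$, and sum over these levels. This gives $\sum_{r(I)=r}|\theta_I|^p\lesssim2^{-\kappa r}$. Now apply $\min\{\theta^2,\lambda^2\}\le\lambda^{2-p}|\theta|^p$.

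(ii) The sum of the termwise minima of an increasing and a decreasing geometric sequence is at most a constant times their value at the real point where they cross. Apply this to $\lambda^22^{\alpha r}$ and $\lambda^{2-p}2^{-\kappa r}$. By (2.1), that value is $\lambda^{2\vartheta}$.

(iii) On the diagonal $j_1+j_2=n$, (4.1) with $q=\tilde p_i\le2$ gives
$$\sum_{k_1,k_2}\theta_I^2\lesssim\min_{i=1,2}2^{-2m_ij_i+n(2/\tilde p_i-1)}.$$
One bound decreases geometrically in $j_1$ and the other increases. If both exponents equal $x$, dividing by $m_i$ and adding gives $x=-\gamma n$. So the diagonal contributes $O(2^{-\gamma n})$, and we sum over $n>J$. □

PROOF OF LEMMA 2.2. First let $b=0$. The absolute error is always at most $\lambda+|z|$. If $|z|\ge\rho\lambda$, this is at most $2|z|/\rho$. Otherwise it is at most $2\lambda$, which suffices when $|\theta|\ge(1-\rho)\lambda$. In the remaining case $|\theta+z|<\lambda$, so the error is $|\theta|\le\lambda$.

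For general $b$, apply this to $\theta+b$ and use $\min\{|\theta+b|,\lambda\}\le\min\{|\theta|,\lambda\}+|b|$. □

PROOF OF THEOREM 2.1. Since $\mathbb EG^2e^{\rho G^2/2}<\infty$ for $\rho<1$, Markov's inequality gives
$$\mathbb EG^2\mathbf 1(|G|\ge\rho x)\lesssim e^{-\rho^3x^2/2},\qquad x\ge0.\tag{4.2}$$
Choose $\rho<1$ such that $\beta:=\rho^3K^2/(2m_1m_2\log2)>\alpha$. By Lemmas 2.1(i) and 2.2, together with (4.2) and (2.1), the indices with $r(I)=r_\varepsilon+d$ contribute to the risk at most a constant times
$$\varepsilon^{2\vartheta}\big(d_+^{1-p/2}2^{-\kappa d}+2^{\alpha d-\beta d_+}\big).$$
The sum of the bracket over $d\in\mathbb Z-r_\varepsilon$ is bounded uniformly in $\varepsilon$. This proves the upper bound.

For the lower bound take $j_i=\lceil r_\varepsilon/m_i\rceil$ and $f=c\varepsilon\sum_{k_1,k_2}\pm\mu_I$, with independent fair signs. The sup norms of $f$ and $\partial_i^{m_i}f$ are $\lesssim c\varepsilon2^{(1+\alpha/2)r_\varepsilon}=c$, so $f\in\mathscr F$ for a small fixed $c>0$. By independence, the Bayes risk in each coordinate is $\varepsilon^2$ times the positive Bayes risk for estimating $\pm c$ from $\pm c+G$. There are $\asymp2^{\alpha r_\varepsilon}$ coordinates, and (2.1) finishes the proof. □

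PROOF OF THEOREM 2.2. (i) By Lemmas 2.1 and 2.2 and by (4.2), the risk is at most a constant times
$$(\varepsilon^2\log N)^\vartheta+\varepsilon^2N^{1-\rho^3}+2^{-\gamma J}.$$
As $N$ is bounded by a power of $1/\varepsilon$, the middle term is $O(\varepsilon^{2\vartheta})$ for $\rho$ close to 1.

(ii) Take $2^j\asymp\varepsilon^{-1/(m_1+1)}$ and $f=c\varepsilon2^{j/2}\sum_k\psi_{jk}(x_1)$, which lies in $\mathscr F$ for small $c$. It has coefficient $c\varepsilon$ on $\asymp2^{2j}$ of the functions $\psi_{jk_1}\otimes\phi_{jk_2}$. Each corresponding observation is negative with probability $P(G<-c)$, and then any threshold leaves an error of at least $c\varepsilon$. Hence the risk is $\gtrsim\varepsilon^22^{2j}$. □

PROOF OF LEMMA 3.1. On $[-\pi,\pi]$ let $\|g\|_V=\sup|g|+TV(g)$. This norm is submultiplicative, and $|\int ge^{i\omega s}d\omega|\lesssim\|g\|_V/(1+|s|)$.

Since $\|g\|_V\le|g(0)|+2TV(g)$, Assumption 2 implies that $u\mapsto A(u,\cdot)$ is bounded and of bounded variation in this norm. Let $V(u)$ be its variation on $[0,u]$, extended as a constant on either side of $[0,1]$. Put
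$$\Delta_{ts}=\frac{V((t+|s|)/T)-V((t-|s|-1)/T)}{1+|s|}+\frac1T .$$
Each numerator is at most $V(1)$, and their sum over $t$ is at most $(2|s|+1)V(1)$. Therefore
$$\sum_{|s|<T}\sum_{t=1}^T\Delta_{ts}^2\lesssim\log T.\tag{4.3}$$

Let $c(u,s)=\int f(u,\omega)e^{i\omega s}d\omega$. If $(a,b)$ has midpoint $t=\lceil uT\rceil$ and lag $s$, then
$$\mathbb EX_aX_b=\int A(b/T,\omega)\overline{A(a/T,\omega)}e^{i\omega s}d\omega+O(1/T)=c(u,s)+O(\Delta_{ts}).$$
For each $s$, exactly $\min\{|s|,T\}$ values of $t\in\{1,\dots,T\}$ are not the midpoint of a pair with lag $s$. For these we use $|c(u,s)|\lesssim1/(1+|s|)$. Parseval's identity in $\omega$ gives
$$\|\mathbb EP_T-f\|^2\lesssim\frac1T\sum_{|s|<T}\sum_{t=1}^T\Delta_{ts}^2+\frac1T\sum_{s\in\mathbb Z}\frac{\min\{|s|,T\}}{(1+|s|)^2}\lesssim\frac{\log T}T .$$
Now apply Bessel's inequality. □

PROOF OF LEMMA 3.2. We have $\tilde\theta_I=\sum_{a,b}M_{ab}X_aX_b$ with the symmetric matrix $M_{ab}=v_tw_s$. Here $t$ and $s$ are the midpoint and lag of $(a,b)$, and
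$$v_t=\int_{(t-1)/T}^{t/T}\psi_{j_1k_1}(u)\,du,\qquad w_s=\frac1{2\pi}\int_{-\pi}^\pi\tilde\psi_{j_2k_2}(\omega)\cos(\omega s)\,d\omega .$$
Assumption 1 and one integration by parts give
$$|v_t|\lesssim\frac{2^{j_1/2}}T,\qquad\sum_t|v_t|\lesssim2^{-j_1/2},\qquad|w_s|\lesssim\min\Big\{2^{-j_2/2},\frac{2^{j_2/2}}{1+|s|}\Big\}.\tag{4.4}$$
Let $S_0$, $S_1$ and $S_2$ be the largest entry, the largest row sum and the total sum of the matrix $(|M_{ab}|)$. By (4.4),
$$S_0\lesssim\frac{2^{(j_1-j_2)/2}}T,\qquad S_1\lesssim T^{-(1+\delta)/2}\log T,\qquad S_0S_2\lesssim\frac{\log T}T.\tag{4.5}$$
We claim that
$$|\operatorname{cum}_k(z_I)|\le(2k)!\,K_{2k}\,S_0S_2S_1^{k-2},\qquad k\ge2.\tag{4.6}$$

We use the product formula of Leonov and Shiryaev (1959):
$$\operatorname{cum}(X_{a_1}X_{a_2},\dots,X_{a_{2k-1}}X_{a_{2k}})=\sum_{\mathscr P}\prod_{\Gamma\in\mathscr P}\operatorname{cum}(X_{a_i}:i\in\Gamma).$$
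The sum runs over those partitions of $\{1,\dots,2k\}$ whose blocks form a connected multigraph when the $k$ pairs $\{2i-1,2i\}$ are taken as edges. There are at most $(2k)!$ of them. Partitions containing a singleton contribute zero.

Fix a partition without singletons, multiply its term by $\prod_iM_{a_{2i-1}a_{2i}}$, and sum absolute values over all indices. Call the one or two blocks that meet $\{1,2\}$ *roots*. By connectedness they cover at least three positions, so there are $h\le k-2$ other blocks. Join these to the roots by a forest of $h$ edges. Apart from this forest and the edge $\{1,2\}$, there remain $k-1-h\ge1$ edges, and we bound each of their factors by $S_0$.

Now remove the nonroot blocks, leaves first. For a leaf $\Gamma$, summing over all its indices except the one on its attaching edge costs at most $K_{|\Gamma|}$. Summing over that last index costs at most $S_1$. Finally, the root indices other than $a_1,a_2$ cost at most $K_{|\Gamma|}$ per root, and the sum over $a_1,a_2$ costs $S_2$. The total is at most $K_{2k}S_2S_1^hS_0^{k-1-h}$. Since $S_0\le S_1$, this proves (4.6).

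For $3\le k\le n$ we have $k-2\ge k/3$ and $k\lesssim\log T$. So (4.5) and (4.6) give
$$|\operatorname{cum}_k(z_I)|\le\eta^k,\qquad\eta=T^{-1/2-\delta/6}(\log T)^C .$$
Write $\mathbb Ez_I^n$ as the sum over partitions of $\{1,\dots,n\}$ of products of cumulants. Fix the union of the blocks of size at least three, and let it have $q$ elements. It can be partitioned in at most $n^q$ ways, and the pairings of its complement contribute $\mathbb E(\sigma_IG)^{n-q}$. Hence
$$\mathbb Ez_I^n\le\sum_{q=0}^n\binom nq(n\eta)^q\,\mathbb E(\sigma_IG)^{n-q}=\mathbb E(\sigma_IG+n\eta)^n .$$
Since $n$ is even, Minkowski's inequality gives $\|z_I\|_n\le\sigma_I\|G\|_n+n\eta$. □

PROOF OF LEMMA 3.3. Let $\Sigma$ be the covariance matrix of the sample. Write $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the operator and Hilbert–Schmidt norms. The product formula with $k=2$ gives
$$\sigma_I^2=2\operatorname{tr}(M\Sigma M\Sigma)+R,\qquad|R|\le K_4S_0\sum_a\max_b|M_{ab}|.$$
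The sequence $v$ is supported in an interval of length $O(T2^{-j_1})$. If $a$ is at distance $d\ge1$ from it, then $M_{ab}\ne0$ forces $|b-a|\ge d$. Thus (4.4) yields
$$|R|\lesssim S_0\big(T2^{-j_1}S_0+T^{-1}2^{(j_1+j_2)/2}\log T\big)\lesssim2^{-j_2}/T.\tag{4.7}$$

Next, $T\sum_tv_t^2\to1$ uniformly, because $\psi_{j_1k_1}$ is within $O(2^{j_1}/T)$ in $L_2$ of its averages over cells of length $1/T$. As before, $\min\{|s|,T\}$ midpoints are missing at lag $s$, so
$$\|M\|_{HS}^2=\sum_tv_t^2\sum_{s\in\mathbb Z}w_s^2+O(T^{-2}2^{j_1+j_2}\log T)=\frac1T\Big(\sum_sw_s^2+o(1)\Big).$$
Since $\|\Sigma\|\le K_2$ and $\sum_sw_s^2\le1$, the upper bound on $\sigma_I^2$ follows.

If $\tilde\psi_{j_2k_2}$ comes from the generator $g$ at scale $j=\max\{j_2,l\}$, then Parseval's identity and unfolding the periodization give
$$4\pi\sum_sw_s^2=1+\int\tilde\psi_{j_2k_2}(\omega)\tilde\psi_{j_2k_2}(-\omega)\,d\omega=1+\sum_{i\in\mathbb Z}(g*g)(2^ji-2k_2).$$
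As $g*g$ has compact support, the right side takes only finitely many values. So either $M=0$, or $\|M\|_{HS}^2\gtrsim1/T$. Assume the latter.

Define $B,D:\mathbb C^T\to L_2[-\pi,\pi]$ by
$$Bx=\sum_tx_tA^o_{t,T}(\omega)e^{i\omega t},\qquad Dx=\sum_t\frac{x_te^{i\omega t}}{2\pi\overline{A(t/T,\omega)}} .$$
Then $\Sigma=B^*B$. Summation by parts gives $\|D\|\lesssim1+V(1)$, because every partial sum of $\sum_tx_te^{i\omega t}$ has norm at most $\sqrt{2\pi}\|x\|$. The matrix $H=D^*B-\mathrm{Id}$ has entries
$$H_{ab}=\frac1{2\pi}\int\frac{A^o_{b,T}(\omega)-A(a/T,\omega)}{A(a/T,\omega)}e^{i\omega s}d\omega=O(\Delta_{ts}),$$
since $\|1/A(u,\cdot)\|_V\lesssim1$. So $\|H\|_{HS}^2\lesssim\log T$ by (4.3). Using $\|M\|\le S_1$ and (4.5), we obtain
$$\begin{aligned}\|D\|^2\|BMB^*\|_{HS}&\ge\|(\mathrm{Id}+H)M(\mathrm{Id}+H)^*\|_{HS}\\&\ge\|M\|_{HS}-O(S_1\log T)\gtrsim T^{-1/2}.\end{aligned}$$
Thus $\operatorname{tr}(M\Sigma M\Sigma)=\|BMB^*\|_{HS}^2\gtrsim1/T$. This dominates (4.7) once $j_2$ exceeds a constant.

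For a Gaussian series $R=0$. For i.i.d. innovations, $\tilde\theta_I=\sum Q_{ab}e_ae_b$ with $Q$ symmetric and $\|Q\|_{HS}^2=\operatorname{tr}(M\Sigma M\Sigma)$. Then
$$\sigma_I^2=2\sum_{a\ne b}Q_{ab}^2+\operatorname{var}(e_0^2)\sum_aQ_{aa}^2\gtrsim\|Q\|_{HS}^2 .$$
In both cases no restriction on $j_2$ is needed. □

PROOF OF THEOREM 3.1. Fix $\rho<1$ with $4\log(1/\rho)<1-\vartheta$. By Lemmas 2.1, 2.2 and 3.1,
$$\mathbb E\|\hat f-f\|^2\lesssim\bar\lambda^{2\vartheta}+T^{-(1-\delta)\gamma}+\frac{\log T}T+\sum_{I\in\mathscr I_T}\mathbb Ez_I^2\mathbf 1(|z_I|\ge\rho\lambda_I).\tag{4.8}$$
The first three terms have the required order. In the sum, the exceptional indices and the coarsest level contribute $O(T^{-\vartheta})$, since $\sigma_I^2\lesssim1/T$. Indices with $\sigma_I=0$ contribute nothing.

For large $T$, every other index has $\lambda_I\ge T^{-1/2-\delta/7}$, either by (3.2) or by (3.1) and Lemma 3.3. Stirling's formula gives $\|G\|_n\sim\sqrt{n/e}$. So Lemma 3.2 and (3.1) imply
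$$\|z_I\|_n\le(e^{-1/2}+o(1))\lambda_I\le\rho^{-1}e^{-1/2}\lambda_I .$$
By Markov's inequality,
$$\mathbb Ez_I^2\mathbf 1(|z_I|\ge\rho\lambda_I)\le(\rho\lambda_I)^{2-n}\|z_I\|_n^n\le\bar\lambda^2\rho^{-2n}e^{-n/2}\lesssim\bar\lambda^2N^{-1+4\log(1/\rho)} .$$
There are at most $N\lesssim T$ such indices. By the choice of $\rho$, their total is $O(T^{-\vartheta})$.

For random thresholds, apply Lemma 2.2 pointwise on the event $\lambda_I\le\hat\lambda_I\le\bar\lambda$. This again gives the right side of (4.8). Off that event the squared error is at most $2\tilde\theta_I^2+2\theta_I^2\lesssim\tilde\theta_I^2+1$, which the hypothesis controls. □

The remaining argument is not used in the proofs above.

PROOF OF PROPOSITION 3.1. For $i\ge1$ let $d_i=2^{4^i}$ and $c_i=2^{-i-2}$. Take fair signs $U_t$ and Bernoulli variables $\zeta_{i,t}$ with mean $1/d_i$, all independent, and put
$$X_t=U_t\sqrt{1+Y_t},\qquad Y_t=\sum_{i\ge1}c_i(\zeta_{i,t}-\zeta_{i,t-d_i}).$$
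This is a bounded stationary white noise, with $A\equiv(2\pi)^{-1/2}$. Only Assumption 3 needs checking. It also yields the bounded cumulant spectra required in Definition 3.1 of NS.

Expand the square root. Then $X_t$ is a series of monomials, each the product of $U_t$ and $q\ge0$ of the $\zeta$'s. The coefficients for a given $q$ have absolute sum at most $2^{-q}$. Take $k$ monomials with $F=k+q_1+\dots+q_k$ factors in all, placed at times $t_1,\dots,t_k$. Their joint cumulant is at most $k^k$ in modulus, and it vanishes unless shared variables connect them. Given $t_1$, a spanning tree of coinciding factors determines the other times, so at most $F^{2k}$ choices of times contribute. Since $F^{2k}\le4^k(2k)!\,e^{F/2}$ and $\sqrt e<2$, the sum in Assumption 3 is at most
$$k^k\sum_{q_1,\dots,q_k\ge0}2^{-q_1-\dots-q_k}F^{2k}\le C^k(k!)^3 .$$

Now let $n\to\infty$ and set $L=d_n^{1/2}$, $T=L^{10}$ and $2^{j_1}=T/L$. Consider the $\asymp T/L$ indices in $\mathscr I_T^0$ that pair an interior time wavelet of level $j_1$ with the constant function in frequency. For these $\theta_I=0$. Extending $v$ by zero, we have
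$$\sqrt{2\pi}\,\tilde\theta_I=\sum_tv_tX_t^2=\sum_{i,t}c_i(v_t-v_{t+d_i})(\zeta_{i,t}-1/d_i).\tag{4.9}$$
As $\psi\in C^1$, we have $\sum_t(v_t-v_{t+d})^2\lesssim T^{-1}\min\{1,d^2/L^2\}$. Every $d_i$ is either at most $L^{1/2}$ or at least $L^2$, so
$$\sigma_I^2\lesssim\frac1T\sum_ic_i^2\min\Big\{\frac1{d_i},\frac{d_i}{L^2}\Big\}\lesssim\frac1{TL^{3/2}} .$$
Put $h=c_n(TL)^{-1/2}$. Since $c_n^2\asymp1/\log T$, both $\sigma_I$ and $\lambda_I$ are $o(h)$.

The sequence $v$ is supported on $O(L)$ consecutive points, and $\sum_tv_t^2\sim1/T$. So some $t$ has $|v_t|\gtrsim(TL)^{-1/2}$ and $v_{t+d_n}=0$. With probability $L^{-2}$ we have $\zeta_{n,t}=1$, and the corresponding term of (4.9) then has modulus $\gtrsim h$. The sum of the other terms is independent of it. By Chebyshev's inequality, that sum is $O(\sigma_I)$ with probability at least $1/2$.

On the intersection of these events, either thresholding rule returns a value of modulus $\gtrsim h$. Therefore
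$$\mathbb E\|\hat f-f\|^2\gtrsim\frac TL\cdot\frac{h^2}{L^2}=\frac{c_n^2}{L^4}\asymp\frac{T^{-2/5}}{\log T}.\qquad\square$$

## REFERENCES

AUTIN, F., CLAESKENS, G. and FREYERMUTH, J.-M. (2014). Hyperbolic wavelet thresholding methods and the curse of dimensionality through the maxiset approach. *Appl. Comput. Harmon. Anal.* **36** 239–255.

AUTIN, F., CLAESKENS, G. and FREYERMUTH, J.-M. (2015). Asymptotic performance of projection estimators in standard and hyperbolic wavelet bases. *Electron. J. Stat.* **9** 1852–1883.

COHEN, A., DAUBECHIES, I. and VIAL, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** 54–81.

DAHLHAUS, R. (1996). On the Kullback–Leibler information divergence of locally stationary processes. *Stochastic Process. Appl.* **62** 139–168.

DAHLHAUS, R. (1997). Fitting time series models to nonstationary processes. *Ann. Statist.* **25** 1–37.

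DAHLHAUS, R. and POLONIK, W. (2006). Nonparametric quasi-maximum likelihood estimation for Gaussian locally stationary processes. *Ann. Statist.* **34** 2790–2824.

DAHLHAUS, R. and POLONIK, W. (2009). Empirical spectral processes for locally stationary time series. *Bernoulli* **15** 1–39.

DAUBECHIES, I. (1992). *Ten Lectures on Wavelets*. SIAM, Philadelphia.

DELYON, B. and JUDITSKY, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

DONOHO, D. L. and JOHNSTONE, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

DONOHO, D. L., JOHNSTONE, I. M., KERKYACHARIAN, G. and PICARD, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

EICHELSBACHER, P. and KNICHEL, L. (2019). Moment estimates of Rosenthal type via cumulants. arXiv:1901.04865.

FÉRAY, V. (2018). Weighted dependency graphs. *Electron. J. Probab.* **23**. arXiv:1605.03836.

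LEONOV, V. P. and SHIRYAEV, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* **4** 319–329.

MEYER, Y. (1991). Ondelettes sur l'intervalle. *Rev. Mat. Iberoamericana* **7** 115–133.

NEUMANN, M. H. (1996). Spectral density estimation via nonlinear wavelet methods for stationary non-Gaussian time series. *J. Time Ser. Anal.* **17** 601–633.

NEUMANN, M. H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. *Statist. Sinica* **10** 399–431.

NEUMANN, M. H. and VON SACHS, R. (1997). Wavelet thresholding in anisotropic function classes and application to adaptive estimation of evolutionary spectra. *Ann. Statist.* **25** 38–76.

NIRENBERG, L. (1959). On elliptic partial differential equations. *Ann. Scuola Norm. Sup. Pisa* (3) **13** 115–162.

RUDZKIS, R., SAULIS, L. and STATULEVICIUS, V. (1978). A general lemma on probabilities of large deviations. *Lithuanian Math. J.* **18** 226–238.

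SCHÄFER, M., ULLRICH, T. and VEDEL, B. (2019). Hyperbolic wavelet analysis of classical isotropic and anisotropic Besov–Sobolev spaces. arXiv:1912.08034.
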